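\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Mp}{\mathcal{M}_1^p}
\newcommand{\Omloc}{\Omega_{\operatorname{loc}}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\D}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[A short proof of robust dynamic programming]{A short proof of the dynamic
programming principle for non-concave control under model uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short and elementary proof of the dynamic programming principle of Neufeld and
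Sester for non-concave, path-dependent stochastic control under model uncertainty in finite
discrete time, including the existence of an optimal control and of a worst-case measure.
The proof uses no measurable selection theorem, no coupling, and no H\"older estimate.
Ties between optimizers are broken by a fixed lower semicontinuous function, so that one
subsequence argument gives both the continuity of the value and the measurability of the
optimizer. Moreover, the H\"older condition on the utility and the Lipschitz conditions on the
control sets and ambiguity sets in the original theorem can all be replaced by continuity.
\end{abstract}

\maketitle

\section{Introduction}

An agent acts at finitely many dates, each time knowing what she has observed and done so
far, and at the end receives a payoff that depends on this whole history. She does not know
the law of her next observation. She only knows a set of candidate laws, which may change
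with the observed path, and she ranks her strategies by their worst expected payoff. A
\emph{dynamic programming principle} says that this max-min problem can be solved backwards
in time, one period after the other.

For non-dominated sets of laws, in the framework of \cite{BouchardNutz}, such a principle
was proved for concave utilities in, e.g., \cite{Nutz}. Non-concave utilities were treated in
\cite{NeufeldSikic} for strategies with values in a discrete set, and in
\cite{CarassusFerhoune} under the axiom of projective determinacy. Neufeld and Sester
\cite[Theorem~3.1]{NS} avoid both restrictions by working with compact sets of controls and
of laws. They assume that the utility is H\"older continuous and that these sets depend on the
path in a Lipschitz manner. They then carry the H\"older continuity through the recursion by
coupling the candidate laws, and they obtain optimizers from Berge's theorem and the
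measurable maximum theorem. Related principles under continuity assumptions appear in
\cite{GHH,JN,MP,ShapiroLi}.

The aim of this paper is a simpler proof of the full theorem of Neufeld and Sester. Its main
device is a rule for breaking ties. Given a countable base $U_1,U_2,\dots$ of the space of
actions, or of the space of laws, we always pick the optimizer at which
\[
\kappa:=\sum_{j\geq 1}3^{-j}\,\mathbf{1}_{U_j}
\]
is smallest. The subsequence argument which shows that the optimal value is continuous then
also shows that $\kappa$, evaluated at the chosen optimizer, is lower semicontinuous. The
ternary digits of this number tell which sets $U_j$ contain the optimizer, so the optimizer is
Borel measurable. This is Lemma~\ref{lem_min}. We use it three times: to pass continuity
through an integral, to choose a law, and to choose an action. A telescoping sum completes the
proof. Since no modulus of continuity enters, the H\"older and Lipschitz conditions are not
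needed.

The paper is organized as follows. Section~\ref{sec_setting} describes the control problem and
Section~\ref{sec_dpp} states the theorem. Section~\ref{sec_comparison} compares the argument
with earlier ones and credits its ingredients. Section~\ref{sec_proofs} contains the proofs.

\section{Setting}\label{sec_setting}

We work in the model of \cite[Section~2]{NS}. Fix a horizon $T\in\N$, an exponent $p\in\N_0$,
and a non-empty closed set $\Omloc\subseteq\R^d$. For $t=0,\dots,T$ let
$\Omega^t:=(\Omloc)^t$ be the set of paths $\omega^t=(\omega_1,\dots,\omega_t)$, and put
\[
w_t(\omega^t):=1+\sum_{i=1}^t\|\omega_i\|^p,
\]
where $\|\cdot\|$ is the Euclidean norm and $0^0:=1$. The space $\Omega^0$ is a single point.
Maps on it are constants, so time $0$ needs no separate treatment.

A correspondence $\Gamma:X\twoheadrightarrow Z$ between metric spaces is \emph{continuous} if,
for each open $U\subseteq Z$, the set $\{x\mid\Gamma(x)\subseteq U\}$ is open (upper
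hemicontinuity) and the set $\{x\mid\Gamma(x)\cap U\neq\emptyset\}$ is open (lower
hemicontinuity).

\begin{asu}\label{asu_A}
For $t=0,\dots,T-1$ the correspondence $\cA_t:\Omega^t\twoheadrightarrow\R^{m_t}$, where
$m_t\in\N$, is continuous and has non-empty compact values.
\end{asu}

The set $\mathfrak{A}$ of controls consists of all $\ab=(a_t)_{t=0}^{T-1}$ such that
$a_t:\Omega^t\to\R^{m_t}$ is Borel and $a_t(\omega^t)\in\cA_t(\omega^t)$ for all $\omega^t$.
The histories just before and just after the action at time $t$ form the following subsets of
Euclidean spaces:\footnote{In \cite{NS} they are denoted by $\Omega^t\times\cA^t$ and
$\Omega^t\times\cA^{t+1}$.}
\begin{align*}
X_t&:=\big\{(\omega^t,a_0,\dots,a_{t-1})\;\big|\;\omega^t\in\Omega^t,\
   a_i\in\cA_i(\omega^i)\text{ for }i<t\big\}, && 0\leq t\leq T,\\
Y_t&:=\big\{(\omega^t,a_0,\dots,a_{t})\;\big|\;\omega^t\in\Omega^t,\
   a_i\in\cA_i(\omega^i)\text{ for }i\leq t\big\}, && 0\leq t< T.
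\end{align*}
We regard functions and correspondences on $\Omega^t$ also as defined on $X_t$ and $Y_t$,
through the projection onto $\omega^t$. This preserves continuity. Up to the order of the
coordinates,
\begin{equation}\label{eq_histories}
Y_t=\{(x,a)\mid x\in X_t,\ a\in\cA_t(x)\},\qquad X_{t+1}=Y_t\times\Omloc .
\end{equation}

\begin{asu}\label{asu_psi}
The utility $\Psi:X_T\to\R$ is continuous, and $|\Psi|\leq C_\Psi w_T$ for some constant
$C_\Psi\geq 1$.
\end{asu}

Let $C_p$ be the set of continuous functions $g:\Omloc\to\R$ for which $g(z)/(1+\|z\|^p)$ is
bounded. Let $\Mp$ be the set of Borel probability measures on $\Omloc$ with finite $p$-th
moment. It carries the topology $\tau_p$, in which
\begin{equation}\label{eq_tau}
\mu_n\to\mu\quad\Longleftrightarrow\quad
\int g\D\mu_n\to\int g\D\mu\ \text{ for all }g\in C_p .
\end{equation}
This is the weak topology if $p=0$ and the $p$-Wasserstein topology if $p\geq1$. It is
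separable and metrizable; see \cite[Theorem~15.12]{AB} and
\cite[Theorems~6.9 and~6.18]{Villani}, respectively.

\begin{asu}\label{asu_P}
There is a constant $C_\cP\geq1$ such that for $t=0,\dots,T-1$ the following holds.
\begin{itemize}
\item[(i)] The correspondence $\cP_t:\Omega^t\twoheadrightarrow(\Mp,\tau_p)$ is continuous and
has non-empty compact values.
\item[(ii)] $\int\|z\|^p\,\mu(\mathrm{d}z)\leq C_\cP\,w_t(\omega^t)$ for all
$\omega^t\in\Omega^t$ and $\mu\in\cP_t(\omega^t)$.
\end{itemize}
\end{asu}

The ambiguity set $\mathfrak{P}$ consists of all measures
$\PP=\PP_0\otimes\dots\otimes\PP_{T-1}$ on $\Omega^T$ whose kernels
$\omega^t\mapsto\PP_t(\omega^t)\in\cP_t(\omega^t)$ are Borel for the weak topology. A map which
is Borel for the finer topology $\tau_p$ has this measurability. We recall Fubini's theorem for
such products \cite[Section~7.4]{BS}: if $g:\Omega^{t+1}\to\R$ is Borel and either non-negative
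or $\PP$-integrable, then
\begin{equation}\label{eq_fubini}
\E_\PP\big[g(\omega^{t+1})\big]
=\E_\PP\Big[\int g(\omega^t,z)\,\PP_t(\omega^t;\mathrm{d}z)\Big].
\end{equation}
Writing $\Psi(\ab)$ for the random variable
$\omega^T\mapsto\Psi(\omega^T,a_0,a_1(\omega^1),\dots,a_{T-1}(\omega^{T-1}))$, the control
problem is
\begin{equation}\label{eq_problem}
\mathcal{V}:=\sup_{\ab\in\mathfrak{A}}\ \inf_{\PP\in\mathfrak{P}}\ \E_\PP[\Psi(\ab)].
\end{equation}

\begin{rem}\label{rem_implied}
The hypotheses of \cite[Theorem~3.1]{NS}, namely \cite[Assumptions~2.1, 2.3 and~2.4]{NS},
imply Assumptions~\ref{asu_A}--\ref{asu_P}. There, $\Psi$ is H\"older continuous and has the
same growth as here. Assumption~\ref{asu_P} is contained in
\cite[Assumption~2.4~(i), (ii), (iv)]{NS}, with $C_\cP$ the largest of the moment constants.
Finally, $\cA_t$ is there upper hemicontinuous with non-empty compact values and satisfies
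\[
\operatorname{dist}\big(a,\cA_t(\widetilde\omega^t)\big)
\leq L_{\cA,t}\sum_{i=1}^t\|\omega_i-\widetilde\omega_i\|
\qquad\text{for all }a\in\cA_t(\omega^t).
\]
Hence an open set which meets $\cA_t(\omega^t)$ also meets $\cA_t(\widetilde\omega^t)$ for all
$\widetilde\omega^t$ near $\omega^t$, which is lower hemicontinuity.
\end{rem}

\section{Dynamic Programming Principle}\label{sec_dpp}

Starting from $\Psi_T:=\Psi$, and using \eqref{eq_histories}, define for $t=T-1,\dots,0$
\begin{equation}\label{eq_recursion}
\begin{aligned}
F_t(y,\mu)&:=\int\Psi_{t+1}(y,z)\,\mu(\mathrm{d}z), &\qquad& y\in Y_t,\ \mu\in\Mp,\\
J_t(y)&:=\inf_{\mu\in\cP_t(y)}F_t(y,\mu), && y\in Y_t,\\
\Psi_t(x)&:=\sup_{a\in\cA_t(x)}J_t(x,a), && x\in X_t .
\end{aligned}
\end{equation}
By Remark~\ref{rem_implied}, the next result contains \cite[Theorem~3.1]{NS}.

\begin{thm}\label{thm_main}
Let Assumptions~\ref{asu_A}, \ref{asu_psi} and~\ref{asu_P} hold. Then the functions in
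\eqref{eq_recursion} are well defined, finite and continuous, and the following statements are
true.
\begin{itemize}
\item[(i)] For $t=0,\dots,T-1$ there are Borel maps
\[
X_t\ni x\mapsto\widetilde a_t^*(x)\in\cA_t(x),\qquad
Y_t\ni y\mapsto\widetilde\PP_t^*(y)\in\cP_t(y)
\]
such that, for all $x\in X_t$ and $y\in Y_t$,
\[
\Psi_t(x)=J_t\big(x,\widetilde a_t^*(x)\big),\qquad
J_t(y)=F_t\big(y,\widetilde\PP_t^*(y)\big).
\]
\item[(ii)] Given any maps as in \textup{(i)}, define successively for $t=0,\dots,T-1$
\[
a_t^*(\omega^t):=\widetilde a_t^*\big(\omega^t,a_0^*,\dots,a_{t-1}^*(\omega^{t-1})\big),\qquad
\PP_t^*(\omega^t):=\widetilde\PP_t^*\big(\omega^t,a_0^*,\dots,a_t^*(\omega^t)\big).
\]
Then $\ab^*:=(a_t^*)_{t=0}^{T-1}\in\mathfrak{A}$,
$\PP^*:=\PP_0^*\otimes\dots\otimes\PP_{T-1}^*\in\mathfrak{P}$, and
\begin{equation}\label{eq_main}
\mathcal{V}=\inf_{\PP\in\mathfrak{P}}\E_\PP[\Psi(\ab^*)]=\E_{\PP^*}[\Psi(\ab^*)]=\Psi_0 .
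\end{equation}
\end{itemize}
\end{thm}

\begin{rem}\label{rem_strict}
The theorem covers problems whose value functions are not H\"older continuous. Take $T=2$,
$p=0$, $\Omloc=[0,1]$, $\cA_0=\cA_1\equiv\{0\}$, $\Psi=\omega_2$, $\cP_0=\{\delta_0\}$, and
$\cP_1(\omega_1)=\{\delta_{h(\omega_1)}\}$, where $h:[0,1]\to[0,1]$ is an arbitrary continuous
function. Assumptions~\ref{asu_A}--\ref{asu_P} hold, and $\Psi_1(\omega_1,0)=h(\omega_1)$.
\end{rem}

\section{Comparison to existing literature and contributions}\label{sec_comparison}

The model, the recursion \eqref{eq_recursion}, and the conclusions of Theorem~\ref{thm_main}
are those of Neufeld and Sester. The core of their proof is \cite[Lemma~8.1]{NS}, which passes
a H\"older bound from $\Psi_{t+1}$ to $\Psi_t$. It matches the actions and laws available along
two different paths and then couples the matched laws. For this purpose they introduce a
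Lipschitz condition on $\cP_t$ in the $1$-Wasserstein distance
\cite[Assumption~2.4~(iii)]{NS}. Both the estimate and the condition are absent here. Their
proof also invokes Berge's theorem and the measurable maximum theorem
\cite[Theorem~18.19]{AB}, which in turn rests on the selection theorem of Kuratowski and
Ryll-Nardzewski. Here all three are replaced by Lemma~\ref{lem_min}, which is proved from the
definitions. The H\"older bound has a second use in \cite{NS}, in the error estimates of their
Section~5. Those are separate results, which we do not address.

That continuity can be carried through a robust Bellman recursion is not a new idea. The
closest short argument known to us is that of Shapiro and Li
\cite[Proposition~2.1]{ShapiroLi}, who allow path-dependent ambiguity sets but assume compact
observation spaces and fixed compact control sets. Their proof establishes continuity and
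attainment, using uniform convergence of the integrands and Berge's theorem. It does not
construct Borel optimizers or a worst-case measure on the path space, and the uniform
convergence is not available on an unbounded $\Omloc$ under Assumption~\ref{asu_psi}. Murthy
and Padmanabhan \cite[Lemma~3.2 and Proposition~3.3]{MP} adapt this approach, with measurable
optimizers, to linear systems with state-dependent constraints and compactly supported noise.
Unbounded payoffs are treated in the theory of Markov games against nature on Borel spaces;
see Gonz\'alez-Trejo, Hern\'andez-Lerma and Hoyos-Reyes \cite{GHH}, Ja\'skiewicz and Nowak
\cite{JN}, and, for dominated ambiguity sets, B\"auerle and Glauner \cite{BG}. Problem
\eqref{eq_problem} becomes a game of this kind when the history is taken as the state, and our
use of the weights $w_t$ comes from that theory. There too, optimizers are supplied by general
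selection theorems.

The ingredients of our proof have classical origins. The continuity assertion of
Lemma~\ref{lem_min} is Berge's theorem \cite{Berge}, with its usual sequential proof, and the
selection assertion is a case of the measurable maximum theorem. Up to a factor, $\kappa$ is
the characteristic function of a sequence of sets introduced by Szpilrajn (Marczewski)
\cite{Szpilrajn}. Minimizing it is a form of lexicographic selection, an idea familiar from von
Neumann's selection theorem; see \cite[Section~8.5]{Cohn}. Statements like
Lemma~\ref{lem_int} go back at least to \cite{Langen,Serfozo}, and the identity
\eqref{eq_telescope} is a form of the standard martingale verification argument.

Our contribution is the resulting proof. Because $\kappa$ is lower semicontinuous, the
measurability of the optimizers costs one more inequality inside the proof of Berge's theorem.
The same lemma then handles unbounded observations and payoffs, without any tightness or
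truncation argument. Beyond elementary topology and integration, we use only Fubini's theorem
\eqref{eq_fubini} and the fact that $\Mp$ is separable and metrizable.

\section{Proofs}\label{sec_proofs}

\subsection{Auxiliary results}
The first lemma solves every one-step optimization problem that we shall meet. Replacing $f$
by $-f$ gives the same statement for maxima.

\begin{lem}\label{lem_min}
Let $X$ be a metric space, let $Z$ be a separable metric space, and let
$\Gamma:X\twoheadrightarrow Z$ be continuous with non-empty compact values. Let $f$ be a
continuous real function on the graph $\{(x,z)\mid z\in\Gamma(x)\}$. Then
$v(x):=\min_{z\in\Gamma(x)}f(x,z)$ is continuous, and there is a Borel map $s:X\to Z$ with
$s(x)\in\Gamma(x)$ and $f(x,s(x))=v(x)$ for all $x\in X$.
\end{lem}

\begin{proof}
Let $U_1,U_2,\dots$ be a base of open sets of $Z$. The function
$\kappa:=\sum_{j\geq1}3^{-j}\mathbf{1}_{U_j}$ is lower semicontinuous, being the supremum of
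its lower semicontinuous partial sums. Since $\sum_{i>j}3^{j-i}<1$,
\begin{equation}\label{eq_digit}
z\in U_j\quad\Longleftrightarrow\quad\lfloor 3^j\kappa(z)\rfloor\equiv1\pmod 3 .
\end{equation}
In particular, $\kappa$ is injective. The minimizers of $f(x,\cdot)$ on $\Gamma(x)$ form a
non-empty compact set. Let $s(x)$ be the point of this set at which $\kappa$ is smallest.

Let $x_n\to x$. Upper hemicontinuity gives $\operatorname{dist}(s(x_n),\Gamma(x))\to0$. As
$\Gamma(x)$ is compact, we may pass to a subsequence along which $s(x_n)\to z\in\Gamma(x)$.
Lower hemicontinuity gives $\operatorname{dist}(s(x),\Gamma(x_n))\to0$, so there are
$z_n\in\Gamma(x_n)$ with $z_n\to s(x)$. By the continuity of $f$,
\[
v(x)\leq f(x,z)=\lim_{n\to\infty}v(x_n)\leq\lim_{n\to\infty}f(x_n,z_n)=v(x).
\]
Thus $v(x_n)\to v(x)$, and $z$ minimizes $f(x,\cdot)$ on $\Gamma(x)$. By the choice of $s(x)$,
\[
\kappa(s(x))\leq\kappa(z)\leq\liminf_{n\to\infty}\kappa(s(x_n)).
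\]
Every sequence converging to $x$ has a subsequence with these properties. Hence $v$ is
continuous and $\kappa\circ s$ is lower semicontinuous, in particular Borel. By
\eqref{eq_digit}, each set $s^{-1}(U_j)$ is Borel, and therefore $s$ is Borel.
\end{proof}

The second lemma, a consequence of the first, shows that integration preserves continuity.

\begin{lem}\label{lem_int}
Let $Y$ be a metric space. Let $f:Y\times\Omloc\to\R$ and $b:Y\to[0,\infty)$ be continuous with
$|f(y,z)|\leq b(y)(1+\|z\|^p)$ for all $y,z$. Then $(y,\mu)\mapsto\int f(y,\cdot)\D\mu$ is
continuous on $Y\times\Mp$.
\end{lem}

\begin{proof}
Let $(y_n,\mu_n)\to(y,\mu)$. For $N\in\N$ the set $K_N:=\{y\}\cup\{y_n\mid n\geq N\}$ is
compact. By Lemma~\ref{lem_min}, applied to the constant correspondence
$\Omloc\twoheadrightarrow K_N$ with value $K_N$, the function
\[
g_N(z):=\max_{y'\in K_N}|f(y',z)-f(y,z)|
\]
is continuous. Moreover $g_N(z)\leq2(\max_{K_1}b)(1+\|z\|^p)$, so $g_N\in C_p$, and
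$g_N\downarrow0$ pointwise because $f(y_n,z)\to f(y,z)$. For $n\geq N$,
\[
\Big|\int f(y_n,\cdot)\D\mu_n-\int f(y,\cdot)\D\mu\Big|
\leq\int g_N\D\mu_n+\Big|\int f(y,\cdot)\D\mu_n-\int f(y,\cdot)\D\mu\Big| .
\]
By \eqref{eq_tau}, the right-hand side tends to $\int g_N\D\mu$ as $n\to\infty$. This in turn
tends to $0$ as $N\to\infty$, by dominated convergence.
\end{proof}

\subsection{Proofs of Section~\ref{sec_dpp}}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Since $w_{t+1}(\omega^t,z)=w_t(\omega^t)+\|z\|^p$, Assumption~\ref{asu_P}~(ii) reads
\begin{equation}\label{eq_weight}
\int w_{t+1}(\omega^t,z)\,\mu(\mathrm{d}z)\leq(1+C_\cP)\,w_t(\omega^t),
\qquad\mu\in\cP_t(\omega^t).
\end{equation}

(i) Put $c_t:=C_\Psi(1+C_\cP)^{T-t}$. We show by backward induction that $\Psi_t$ is continuous
with $|\Psi_t|\leq c_tw_t$, and obtain the selectors on the way. For $t=T$ this is
Assumption~\ref{asu_psi}. Suppose that it holds for $t+1$. As $w_t\geq1$, we have
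$|\Psi_{t+1}(y,z)|\leq c_{t+1}w_t(y)(1+\|z\|^p)$, so $F_t$ is finite and continuous by
Lemma~\ref{lem_int}. Lemma~\ref{lem_min}, applied to $F_t$ and
$\cP_t:Y_t\twoheadrightarrow\Mp$, shows that $J_t$ is continuous and provides
$\widetilde\PP_t^*$. Applied to $-J_t$ and $\cA_t:X_t\twoheadrightarrow\R^{m_t}$, whose graph
is $Y_t$, it shows that $\Psi_t$ is continuous and provides $\widetilde a_t^*$. Finally,
\eqref{eq_weight} gives $|F_t(y,\mu)|\leq c_tw_t(y)$ for $\mu\in\cP_t(y)$, and this bound passes
to $J_t$ and $\Psi_t$.

\smallskip
(ii) For $\ab\in\mathfrak{A}$, the histories generated by $\ab$,
\[
\xi_t:=\big(\omega^t,a_0,\dots,a_{t-1}(\omega^{t-1})\big)\in X_t,\qquad
\eta_t:=\big(\xi_t,a_t(\omega^t)\big)\in Y_t,
\]
are Borel functions of $\omega^t$. The kernels $\widetilde\PP_t^*(\eta_t)$ therefore define a
measure $\PP^{\ab}\in\mathfrak{P}$. By forward induction, each $a_t^*$ is a composition of Borel
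maps and takes its value in $\cA_t(\omega^t)$. Thus $\ab^*\in\mathfrak{A}$ and
$\PP^*=\PP^{\ab^*}\in\mathfrak{P}$.

Now let $\ab\in\mathfrak{A}$ and $\PP=\PP_0\otimes\dots\otimes\PP_{T-1}\in\mathfrak{P}$ be
arbitrary. By \eqref{eq_fubini} and \eqref{eq_weight} we have $\E_\PP[w_t]\leq(1+C_\cP)^t$, so
the bounds from (i) make all the random variables below integrable. Since
$\xi_{t+1}=(\eta_t,\omega_{t+1})$, formula \eqref{eq_fubini} gives
$\E_\PP[\Psi_{t+1}(\xi_{t+1})]=\E_\PP[F_t(\eta_t,\PP_t)]$. Summing the increments of
$\E_\PP[\Psi_t(\xi_t)]$ over $t$, we obtain
\begin{equation}\label{eq_telescope}
\E_\PP[\Psi(\ab)]-\Psi_0
=\sum_{t=0}^{T-1}\E_\PP\big[\underbrace{F_t(\eta_t,\PP_t)-J_t(\eta_t)}_{\geq0}\big]
-\sum_{t=0}^{T-1}\E_\PP\big[\underbrace{\Psi_t(\xi_t)-J_t(\eta_t)}_{\geq0}\big],
\end{equation}
where the signs follow from \eqref{eq_recursion}. By (i), the first sum vanishes if
$\PP_t=\widetilde\PP_t^*(\eta_t)$ for all $t$, and the second vanishes if $\ab=\ab^*$. Hence
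\[
\E_{\PP^{\ab}}[\Psi(\ab)]\leq\Psi_0\leq\E_\PP[\Psi(\ab^*)]
\qquad\text{for all }\ab\in\mathfrak{A},\ \PP\in\mathfrak{P},
\]
and so $\mathcal{V}\leq\Psi_0\leq\inf_{\PP\in\mathfrak{P}}\E_\PP[\Psi(\ab^*)]\leq\mathcal{V}$.
For the pair $(\ab^*,\PP^*)$ both sums vanish, so $\E_{\PP^*}[\Psi(\ab^*)]=\Psi_0$. This proves
\eqref{eq_main}.
\end{proof}

\end{document}
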